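# The Number of One-Dimensional Global Minimizations Needed for a Convex Plus a Concave Function of Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Jacobsen and Torabi globally minimizes a convex plus a concave function of one variable. We determine how many such minimizations are needed for a function of $d$ variables, where $d\ge2$ is fixed. Both parts are assumed to be $C^1$ with bounded gradients on the unit cube. Each minimization is over a segment and returns the values and gradients of both parts at the minimizer. The worst-case number needed for an $\epsilon$-optimal point then has the exact order
$$\left(\epsilon^{-d}\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{(d-1)/(2d-1)}.$$
If convex programs are also solved at unit cost, the exact order is $\epsilon^{-d(d-1)/(2d-1)}$. The upper bounds are deterministic and the lower bounds hold for randomized methods. Replacing segments by curves of bounded total curvature does not improve the exponent.

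## 1. Introduction

Fix $d\ge2$ and let $D=[0,1]^d$. This paper concerns the problem
$$\min f(x),\qquad x\in D, \tag{P}$$
in which $f=h+g$, $h$ is convex, and $g$ is concave. Both parts are $C^1$ on an open convex set containing $D$, and their first partial derivatives lie in $[-1,1]$ on $D$. Such a pair is called *admissible*. A point $x\in D$ is *$\epsilon$-optimal* if $f(x)\le\min_D f+\epsilon$.

For one variable, Jacobsen and Torabi [1] solve this problem by a sequence of convex programs. The restriction of $f$ to a segment belongs to their class, so their algorithm is a global line search for (P). We ask how far it can be carried in this role. To obtain a limit that no improvement of the one-dimensional algorithm can remove, we treat the following calls as exact and charge one unit for each.

* A *line search* names a segment in $D$. It returns a global minimizer $x$ of $f$ on the segment, together with $h(x)$, $g(x)$, $\nabla h(x)$, $\nabla g(x)$. The segment may be a single point, and the call is then an *evaluation*.
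* A *convex program* names a compact convex set $\mathcal C\subset D\times\mathbb R^2$ and a continuous convex function $\psi$. It returns a minimizer of $\psi(x,s,t)$ subject to $(x,s,t)\in\mathcal C$, $h(x)\le s$, $-g(x)\le t$, with the same data at $x$, or it reports infeasibility. All three subproblems of [1] have this form.

A method must succeed whichever minimizer is returned. Arithmetic is not counted. Put
$$\theta=\frac{d-1}{2d-1},\qquad L=\log\frac1\epsilon,\qquad \Lambda=\frac{L}{\log L}.$$
We prove that the worst-case number of calls needed for an $\epsilon$-optimal point is
$$\Theta\big((\epsilon^{-d}\Lambda)^{\theta}\big)\quad\text{with line searches alone (Theorems 3 and 5),}$$
$$\Theta\big(\epsilon^{-d\theta}\big)\quad\text{with line searches and convex programs (Theorems 2 and 4).}$$
The exponent $d\theta$ is $2/3$ in the plane and $6/5$ in three dimensions. It remains a lower bound, up to a subpolynomial factor, even if $h$ is known and each search reveals $g$ along a whole curve of bounded total curvature (Theorem 6).

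Shubert [2] treats Lipschitz functions, and Brent [3] treats functions with bounded second derivatives. In $d$ variables, evaluations give the exponents $d$ and $d/2$ for these two classes. A grid of parallel line searches gives $d-1$ and $(d-1)/2$, so it removes one variable in each case.

For admissible pairs, polyhedral approximation in the manner of Dudley [4] also leads to the exponent $d/2$. Pirani [5] gives recent cutting-plane bounds of this order for smooth decompositions. These facts place the exponent for line searches between $(d-1)/2$ and $d/2$, and we know of no sharper earlier result. Our theorems show that neither end is correct: a line search removes only the fraction $d/(2d-1)$ of a variable.

Several ideas used below have earlier sources. Arya, da Fonseca, and Mount [6] sample a cap of a convex body either directly or through its polar, according to its volume. Har-Peled and Jones [7] stab all convex bodies of a given volume with few lines. Theorem 1 combines these two ideas. The nested functions in Theorem 3 follow the tradition of Nemirovsky and Yudin [8], and a factor like $\Lambda$ occurs in the analysis of the chord algorithm [9]. The appendix intersects tangent planes to gain speed at a sharp minimum, as do Charisopoulos and Davis [10]. Random Cantor sets that meet curves sparsely were constructed by Shmerkin and Suomala [11].

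Section 2 contains the geometric result behind the algorithm and the two sharp lower bounds. Section 3 states the algorithm, and Section 4 removes its convex programs. Section 5 treats curves. Throughout, $\epsilon$ is sufficiently small, $\delta=\epsilon/2$, and $B(z,r)$ is a closed Euclidean ball. The positive constants $c$, $C$ and all implied constants depend only on $d$.

## 2. Main Results

The *eccentricity* $\operatorname{ecc}E$ of an ellipsoid is the ratio of its longest to its shortest semi-axis. We use the net theorem of Haussler and Welzl [12] in the following form. For $0<\eta\le1$, a cube in $\mathbb R^k$ contains $O(\eta^{-1}\log(2/\eta))$ points that meet every ellipsoid lying in the cube and occupying at least the fraction $\eta$ of it.

**LEMMA 1.** *Fix $a>0$ and a cube in $\mathbb R^k$. For $0<v\le1$ there is a set of $O(1/v)$ points of the cube that meets every ellipsoid $E$ in the cube with $\operatorname{vol}E\ge v(\operatorname{ecc}E)^a$. The constant depends on $a$ and the cube.*

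*Proof.* Consider those $E$ with $2^j\le\operatorname{ecc}E<2^{j+1}$, and shrink each to volume $v_j=2^{aj}v$. Their diameters are then at most $C2^jv_j^{1/k}$. Let $w$ be twice this bound, or the side of the cube if that is smaller. There are $O(w^{-k})$ overlapping subcubes of side $w$ such that each shrunken ellipsoid lies in one of them, and there it occupies the fraction $v_j/w^k\ge c2^{-jk}$. The net theorem gives $O((j+1)/v_j)$ points for all these subcubes together. Now sum over $j\ge0$. ∎

Let $x^*$ solve (P), and put
$$p^*=-\nabla g(x^*),\qquad \phi(x)=h(x)-h(x^*)-p^*\cdot(x-x^*).$$
Concavity of $g$ gives $0\le f-f(x^*)\le\phi$ on $D$. Hence every point of the convex body
$$S=\{x\in D:\phi(x)\le\epsilon\}$$
is $\epsilon$-optimal. By John's theorem [13], there are a point $y$ and an ellipsoid $E$ centered at $0$ with $y+E\subset S\subset y+dE$. Let $\alpha_1\le\dots\le\alpha_d$ be the semi-axes of $E$, let $E^\circ$ be its polar, and put
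$$F=p^*+\frac{\epsilon}{8d}E^\circ .$$
For a vector $p$, consider the convex program
$$\min\; h(x)-p\cdot x,\qquad x\in D, \tag{$P_p$}$$
which is the analogue of the subproblem $L_g$ of [1]. Let $Z(p)$ be the set of points that solve it to within $\delta$.

**LEMMA 2.** *We have $F\subset[-d,d]^d$, and every $p\in F$ satisfies*
$$x^*+\tfrac15(S-x^*)\subset Z(p)\subset S.$$

*Proof.* Since $\phi(x)\le2\|x-x^*\|_1$, the set $S$ contains a cube of side $\epsilon/2d$. Hence $\alpha_1\ge\epsilon/4d^2$, and the semi-axes of $F$ are at most $d/2$. This gives the first claim.

Put $v=p-p^*$. Since $S-x^*\subset2dE$, we have $|v\cdot(x-x^*)|\le\epsilon/4$ on $S$. Up to a constant, the objective of $(P_p)$ is $\phi_p(x)=\phi(x)-v\cdot(x-x^*)$, which vanishes at $x^*$.

If $x\in D\setminus S$, then $x^*+\epsilon(x-x^*)/\phi(x)\in S$. Thus $v\cdot(x-x^*)\le\phi(x)/4$ and $\phi_p(x)>3\epsilon/4$. It follows that $Z(p)\subset S$ and that $\phi_p\ge-\epsilon/4$ on $D$. On $x^*+\frac15(S-x^*)$ we have $\phi_p\le\epsilon/5+\epsilon/20=\epsilon/4$, which gives the other inclusion. ∎

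A large $S$ is easy to meet with lines. If $S$ is small, then $F$ is large, and it is easy to guess a good $p$.

**THEOREM 1.** *Let $1\le n\le\epsilon^{-d}$. There are a family $\mathcal L$ of $O((n\epsilon^d)^{-(d-1)/d})$ axis-parallel chords of $D$ and a set $\Pi\subset[-d,d]^d$ of $O(n)$ vectors, both independent of $h$ and $g$, such that a chord of $\mathcal L$ meets $S$ or $\Pi$ meets $F$.*

*Proof.* Put
$$V=\alpha_1\cdots\alpha_d,\qquad \kappa=\alpha_d/\alpha_1,\qquad X=n\epsilon^d/V .$$
Suppose first that $X\le\kappa^{1/(2d)}$. Since $V\ge\alpha_1^d\kappa$,
$$\alpha_2\cdots\alpha_d\ge V^{(d-1)/d}\kappa^{1/d}\ge(n\epsilon^d)^{(d-1)/d}\kappa^{1/(2d)} .$$
The shortest axis of $E$ makes an angle of cosine at least $d^{-1/2}$ with some coordinate axis. The projection of $y+E$ along that coordinate axis therefore has volume at least $c\,\alpha_2\cdots\alpha_d$, and its eccentricity is at most $\kappa$. Apply Lemma 1 to $[0,1]^{d-1}$ with $a=1/(2d)$ and $v=c(n\epsilon^d)^{(d-1)/d}$. Let $\mathcal L$ consist of the chords over the resulting points, in each coordinate direction. One of them meets $S$.

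Suppose next that $X>\kappa^{1/(2d)}$. The ellipsoid $F$ has eccentricity $\kappa$ and volume $cX/n$. Lemma 1 with $a=1/(2d)$ and $v=c/n$ supplies $\Pi$. ∎

We turn to lower bounds. A randomized method *succeeds with $T$ calls* if, for every admissible pair, it makes at most $T$ calls and returns an $\epsilon$-optimal point with probability at least $1/2$. It suffices to fix the method's random choices and bound its success on a random pair. We regard its output as one additional evaluation.

Divide $D$ into $n=m^d$ *cells* of side $1/m$. The *core* of a cell is the concentric cube of half the side. Put $b=1/(16m)$, so that a core is at distance $4b$ from the boundary of its cell. Let $q(x)=|x|^2/2$, and let $q_z$ be the affine function tangent to $q$ at $z$. Thus $q(x)-q_z(x)=|x-z|^2/2$.

**THEOREM 2.** *A method that succeeds with $T$ line searches and convex programs has $T\ge c\,\epsilon^{-d\theta}$.*

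*Proof.* Take $m=\lceil\epsilon^{-\theta}\rceil$ and $r=7\epsilon/b$. Since $\theta<1/2$, we have $r\le b$. Choose $z_i$ uniformly in the $i$th core, independently, and define the convex functions
$$H=\max\Big\{q,\ \max_i\big(q_{z_i}+b|x-z_i|\big)\Big\},\qquad G_i=\max\{H,\ q_{z_i}+3\epsilon\}.$$
The $i$th cone exceeds $q$ only in $B(z_i,2b)$. The difference $G_i-H$ equals $3\epsilon$ at $z_i$ and vanishes outside $B(z_i,3\epsilon/b)$.

Convolve $q$, $H$, $G_i$ with a smooth radial probability kernel of radius $c\epsilon$, and call the results $h_0$, $h$, $-g_i$. Then $h_0-q$ is constant, $h_0\le h\le-g_i$, and the three functions agree near the boundary of every cell. Their partial derivatives increase from $0$ to $1$ along coordinate chords, so $(h,g_i)$ and $(h,-h)$ are admissible. The sum $h+g_i$ vanishes outside $B(z_i,r)$ and, for $c$ small, is less than $-2\epsilon$ at $z_i$.

We now specify the answers. A line search on which $f$ vanishes returns the first endpoint of the segment.

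For a convex program, first solve it for the pair $(h_0,-h_0)$. If that program is infeasible, so is the true one. Otherwise let $Q$ be a cell containing the $x$-component of its solution. Join any feasible point of the true program with $x\notin Q$ to this solution. The segment has a point over $\partial Q$, and by convexity that point is feasible for $(h_0,-h_0)$ and has no larger objective value. It is also feasible for the true pair, because the pairs agree on $\partial Q$. Hence the true program can be solved with $x$ restricted to $Q$, and we answer by a rule that depends only on the functions in $Q$.

Run the method on $(h,-h)$. Each answer depends on a single cell; call that cell *opened*, and reveal its point $z_i$. Call cell $i$ *hit* if a searched segment meets $B(z_i,r)$. If cell $i$ is neither opened nor hit, the run on $(h,g_i)$ is identical, and its output is not $\epsilon$-optimal.

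Given the past, the points of the unopened cells are uniform in their cores, with density $2^dn$. The $r$-neighborhood of a line has volume $O(r^{d-1})$ in $D$. Thus a segment hits $O(nr^{d-1})$ unopened cells in expectation. For a uniformly random $i$, the probability of success on $(h,g_i)$ is at most
$$(T+1)\big(n^{-1}+Cr^{d-1}\big)=O\big((T+1)\epsilon^{d\theta}\big).\qquad∎$$

Without convex programs, opening a cell can be made more expensive. We must then control lines that are aimed at partly located points.

**LEMMA 3.** *Choose one point in each cell, independently, each with density at most $2^dn$. Let $0<w<1/2$. With probability at least $0.9$, no line passes within $w$ of more than $C(nw^{d-1}+\log(1/w))$ of the points.*

*Proof.* Round two well-separated points of a line to a grid of mesh $w$ in a fixed large cube. This gives a family of $w^{-O(1)}$ lines such that, within $D$, the $w$-neighborhood of any line lies in the $Cw$-neighborhood of a member of the family. The number of points in each such neighborhood is a sum of independent indicators with mean $\mu=O(nw^{d-1})$. It exceeds $t$ with probability at most $e^{2\mu-t}$. A union bound completes the proof. ∎

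**THEOREM 3.** *A method that succeeds with $T$ line searches has $T\ge cN$, where $N=(\epsilon^{-d}\Lambda)^\theta$.*

*Proof.* Take $m=\lceil(N/\Lambda)^{1/d}\rceil$ and $r=7\epsilon/b$. Then $n\Lambda$ and $r^{-(d-1)}$ both have order $N$. Put
$$J=\lfloor\Lambda/4d\rfloor,\qquad R_j=b(12J)^{-j}\quad(0\le j\le J).$$
We have $(12J)^J\le\epsilon^{-1/(4d)}$ and $b^2/\epsilon\ge c\,\epsilon^{-1/(2d-1)}$. Therefore
$$R_J/r\ge\epsilon^{-1/(4d)},\qquad nR_J^{d-1}\ge L. \tag{1}$$

In each cell, independently, choose points $z_0,\dots,z_J$ as follows. The point $z_0$ is uniform in the core. For $1\le j<J$, let $z_j=z_{j-1}\pm2R_j(1,0,\dots,0)$ with a random sign. Finally, $z_J$ is uniform in $B(z_{J-1},2R_J)$. Define
$$C_j(x)=a_j+b\Big(1-\frac j{2J}\Big)|x-z_j|,\qquad a_0=0,\quad a_j=a_{j-1}+4bR_j .$$
The triangle inequality gives
$$C_j(x)-C_{j-1}(x)\le\frac b{2J}\big(R_{j-1}-|x-z_{j-1}|\big).$$
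The balls $B(z_j,R_j)$ are nested. Hence, outside $B(z_j,R_j)$, all later cones of the cell lie below $C_j$.

Let $H$ be the maximum of $q$ and all the functions $q_{z_0}+C_j$, over all cells and all $j$. In a given cell, $H=q$ outside $B(z_0,2b)$. Also
$$C_j(z_J)\le a_j+2b\sum_{k>j}R_k\le a_J .$$
Thus $H\ge q_{z_0}+a_J+\frac b2|x-z_J|$, with equality at $z_J$. Using the data of cell $i$, put $G_i=\max\{H,\ q_{z_0}+a_J+3\epsilon\}$.

Smooth these functions as in Theorem 2. We obtain admissible pairs $(h,g_i)$ whose sum vanishes outside $B(z_J,r)$ and is less than $-2\epsilon$ at $z_J$. Within a cell and outside $B_j=B(z_j,3R_j/2)$, the value and gradient of $h$ depend only on $z_0,\dots,z_j$. For $1\le j<J$, the two possible positions of $B_j$, given $z_{j-1}$, are disjoint.

Run the method on $(h,-h)$, returning first endpoints, and reveal every $z_0$ in advance. When a point $x$ is returned, proceed as follows in its cell: as long as the last revealed point is $z_j$ with $j<J$ and $x\in B_j$, reveal $z_{j+1}$. The revealed data determine the answer. After each new sign, this process continues with probability at most $1/2$, so a call reveals at most two signs in expectation.

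Call a cell *opened* when its $z_J$ is revealed. This requires $J-1$ signs, so the expected number of opened cells is at most $2(T+1)/(J-1)$.

Now condition on $z_0,\dots,z_{J-1}$ in all cells. By Lemma 3 and (1), with probability at least $0.9$ every line passes within $3R_J$ of only $O(nR_J^{d-1})$ of the points $z_{J-1}$. A segment can meet the ball $B(z_J,r)$ only in those cells. In an unopened cell $z_J$ is still uniform given the past, so the segment meets its ball with probability $O((r/R_J)^{d-1})$. Each segment therefore meets the balls of $O(nr^{d-1})$ unopened cells in expectation.

As before, the method fails on $(h,g_i)$ unless a segment meets the ball of cell $i$. Its probability of success for a random $i$ is at most
$$0.1+C(T+1)\Big(\frac1{nJ}+r^{d-1}\Big)=0.1+O\Big(\frac{T+1}N\Big).\qquad∎$$

## 3. The Algorithm

Theorem 1 suggests the following procedure.

*Step 0.* Choose $n$, and form $\mathcal L$ and $\Pi$.

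*Step 1.* Perform a line search on every chord of $\mathcal L$.

*Step 2.* For every $p\in\Pi$, solve $(P_p)$ to within $\delta$.

*Step 3.* Among the points obtained, return one with the least value of $f$.

**THEOREM 4.** *With $n=\lceil\epsilon^{-d\theta}\rceil$, the algorithm returns an $\epsilon$-optimal point after $O(\epsilon^{-d\theta})$ line searches and convex programs.*

*Proof.* If a chord meets $S$, Step 1 finds an $\epsilon$-optimal point. Otherwise $\Pi$ meets $F$, and Step 2 finds one by Lemma 2. Both $n$ and $(n\epsilon^d)^{-(d-1)/d}$ have order $\epsilon^{-d\theta}$. ∎

The subproblems do not depend on one another, and all the lines are parallel to coordinate axes. By Theorem 2, adaptive choices and oblique lines can gain only a constant factor in this model. If Step 1 is solved only to within $\epsilon$, the output is $2\epsilon$-optimal.

## 4. Discussion and Modifications of the Algorithm

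We now carry out Step 2 by evaluations alone. Let $\pi$ be the projection onto $D$, and extend $h$ from $D$ to the convex function
$$\bar h(x)=\min_{y\in D}\{h(y)+(d+2)\|x-y\|_1\}=h(\pi x)+(d+2)\|x-\pi x\|_1 .$$
One evaluation at $\pi x$ gives the value and a subgradient of $\bar h$ at $x$.

For $\|p\|_\infty\le d+1$, replacing $x$ by $\pi x$ lowers $\bar h(x)-p\cdot x$ by at least $\|x-\pi x\|_1$. Let $\bar Z(p)$ be the set of points that minimize this function on $\mathbb R^d$ to within $\delta$. Then $\bar Z(p)$ contains $Z(p)$, projects onto it, and lies within distance $\delta$ of it.

We use the center-of-gravity method [8] in the following form.

**(CG)** *Given a convex function $u$, a ball $B$, and $0<\lambda\le1/2$, one finds with $O(\log(1/\lambda))$ evaluations a point $x$ such that $u(x)\le\max_{B'}u$ for every ball $B'\subset B$ whose radius is at least $\lambda$ times that of $B$.*

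Indeed, each subgradient cut through the centroid removes a fixed fraction of the remaining volume [14]. Some point of $B'$ is therefore cut off, and its value is at least that of the centroid used for the cut.

In particular, (CG) solves $(P_p)$ to within $\delta$ with $O(L)$ evaluations. To match Theorem 3 we need an average cost of $O(\Lambda)$. The next lemma, proved in the appendix, achieves this for the programs that matter. Put
$$\gamma=\frac1{3d(d+3)},\qquad A=L^\gamma .$$

**LEMMA 4.** *Let $\rho\ge A\delta$ and $\sigma=\delta/\rho$. Call $p\in[-d,d]^d$ round if $\bar Z(p)$ has diameter at most $\rho$ and contains a ball of radius $\rho/A$. After a single preparation costing $O(\sigma^{-d}A^{-1/2}L)$ evaluations, one can compute for any $p\in[-d,d]^d$, with $O(\Lambda)$ evaluations, a point that lies in $\bar Z(p)$ whenever $p$ is round.*

**THEOREM 5.** *A deterministic method finds an $\epsilon$-optimal point with $O(N)$ line searches, where $N=(\epsilon^{-d}\Lambda)^\theta$.*

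*Proof.* Take $n=\lceil N/\Lambda\rceil$. Step 1 then costs $O(N)$. Replace Step 2 by the following two operations, projecting the resulting points onto $D$ and evaluating $f$ there.

(i) Apply Lemma 1 to $[-d,d]^d$ with $a=1/(4d)$ and $v=c(\log L)/n$. This gives a set $\Pi'$ of $O(n/\log L)$ vectors. Solve their programs by (CG), at total cost $O(n\Lambda)$.

(ii) Apply Lemma 4 to every $p\in\Pi$, with $\rho=(\log L)^{5d}n^{1/d}\epsilon$. The cost is
$$O\big(n(\log L)^{5d^2}L^{1-\gamma/2}+n\Lambda\big)=O(n\Lambda).$$

Use the notation of the proof of Theorem 1. If $X\le\kappa^{1/(2d)}$, Step 1 succeeds. Assume therefore that $X>\kappa^{1/(2d)}$, so that $\Pi$ meets $F$.

If $X\ge(\log L)^2$, then $X\ge\kappa^{1/(4d)}\log L$. In this case $\Pi'$ also meets $F$, and (i) succeeds.

Otherwise $1<X<(\log L)^2$ and $\kappa<(\log L)^{4d}$. Hence
$$(\log L)^{-4d-1}n^{1/d}\epsilon\le\alpha_1\le\alpha_d\le(\log L)^{4d}n^{1/d}\epsilon .$$
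Let $p\in\Pi\cap F$. By Lemma 2, $\bar Z(p)$ has diameter at most $2d\alpha_d+2\delta\le\rho$ and contains a ball of radius $\alpha_1/5\ge\rho/A$. Thus $p$ is round, and (ii) succeeds. ∎

## 5. Search Along Curves

One might hope to gain by bending the lines, or by using everything that the one-dimensional algorithm sees along the way. A *curve search* names a rectifiable curve in $D$ whose unit tangent has total variation at most $1$. It returns $h$, $g$, and their gradients at every point of the curve. A curve of larger total curvature $K$ can be divided into $O(K)$ such curves.

**THEOREM 6.** *A method that succeeds with $T$ curve searches and convex programs, even if $h$ is given to it in advance, has*
$$T\ge\epsilon^{-d\theta}\exp\big(-C\sqrt{L\log L}\big).$$

*Proof.* Take $m=\lceil\exp\sqrt{L\log L}\,\rceil$ and $\tau=m^{-d/(d-1)}$. Then $\tau\le b$ and $n\tau^{d-1}=1$. By Lemma 3, there is a set $Y$ with one point in each core such that every line passes within $3\tau\sqrt d$ of at most $k=O(\log m)$ points of $Y$.

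Define $u$ on $[0,\infty)$ by $u(t)=t^2/2$ for $t\ge3b$ and
$$u'(t)=bt/\tau\ \text{ on }[0,\tau],\qquad u'(t)=b\ \text{ on }[\tau,2b],\qquad u'(t)=2t-3b\ \text{ on }[2b,3b].$$
Then $u(|x|)$ is convex and $C^1$, and $W(x)=u(|x|)-q(x)$ vanishes for $|x|\ge3b$. For $y\in Y$, the function $q(x)+W(x-y)=q_y(x)+u(|x-y|)$ is convex.

Let $D_y$ be the cube of side $\tau/\sqrt d$ centered at $y$, and let $\chi_y$ be the homothety taking $D_y$ onto $D$. On $D_y$, the function $q+W(\cdot-y)$ equals $\beta\,q\circ\chi_y$ plus an affine function, where
$$\beta=\frac{b\tau}d=\frac{m^{-1/\theta}}{16d}.$$
We may therefore repeat the construction inside each $D_y$. Put $H_0=q$ and
$$H_{\ell+1}=q+\sum_{y\in Y}W(\cdot-y)+\beta\sum_{y\in Y}(H_\ell-q)\circ\chi_y .$$
By induction, $H_\ell-q$ has compact support in the interior of $D$. On $D_y$, the function $H_{\ell+1}$ equals $\beta H_\ell\circ\chi_y$ plus an affine function. Hence each $H_\ell$ is $C^1$ and locally convex, and so convex.

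The construction produces a hierarchy of cubes, each with $n$ children. On each of the $n^\ell$ cubes of level $\ell$, the function $H_\ell$ is affine plus $\beta^\ell q\circ\chi$, where $\chi$ is the homothety taking that cube onto $D$.

Fix a smooth function $\omega\ge0$, compactly supported in the interior of $D$, with $q+\omega$ convex and $\max\omega=c_0>0$. Let $\ell$ be the largest integer with $c_0\beta^\ell>\epsilon$. For the $i$th cube of level $\ell$, with homothety $\chi_i$, put
$$h=H_\ell,\qquad g_i=-H_\ell-\beta^\ell\,\omega\circ\chi_i .$$
These pairs are admissible, and every $\epsilon$-optimal point for $(h,g_i)$ lies in cube $i$.

We next count the cubes met by a searched curve. Divide it into $O(1/\tau)=O(m^2)$ arcs, on each of which the unit tangent stays within $\tau$ of a fixed unit vector $e$. For two points $x,x'$ of such an arc,
$$\operatorname{dist}(x',\,x+\mathbb Re)\le2\tau|x-x'| .$$
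This property is unchanged by homotheties. Hence, when any cube of the hierarchy is rescaled to $D$, the part of the arc inside it lies within $2\tau\sqrt d$ of a line. The arc therefore meets at most $k$ children of that cube. The whole curve meets $O(m^2k^\ell)$ cubes of level $\ell$.

Run the method on $(h,-h)$. Replacing $-h$ by $g_i$ only shrinks the feasible set of a convex program, and a solution outside cube $i$ remains a solution. Thus the method fails on $(h,g_i)$ unless cube $i$ meets a searched curve or contains a returned point. Success requires
$$T+1\ge c\,n^\ell m^{-2}k^{-\ell}.$$
Since $c_0\beta^{\ell+1}\le\epsilon$, we have $n^{\ell+1}\ge\epsilon^{-d\theta}C^{-\ell-1}$. Finally, $\ell=O(\sqrt{L/\log L})$, $\log k=O(\log L)$, and $\log m=O(\sqrt{L\log L})$. The bound follows. ∎

The bound on curvature cannot be replaced by a bound on length. Suppose $h$ is known, and let $P(z)$ minimize $h(x)+|x-z|^2/2$ over $D$. The map $P$ is nonexpansive. For $x=P(z)$, put $p=z-x$ and $z^*=x^*+p^*$. Optimality of $x$ gives $h(x^*)\ge h(x)+p\cdot(x^*-x)$, so
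$$\phi(x)\le(p-p^*)\cdot(x-x^*)\le|z-z^*|^2/4 .$$
Take $O(\epsilon^{-(d-1)/2})$ parallel chords of $[-1,2]^d$ passing within $2\sqrt\epsilon$ of every point of that cube. Their images under $P$ have length at most $3$, and one of them meets $S$. The exponent $(d-1)/2$ is smaller than $d\theta$.

## 6. Appendix

This section gives the procedure of Lemma 4 and its proof. The procedure is run for a prescribed number of evaluations for every $p$, and an operation that is undefined is skipped. The cost bounds thus hold whether or not $p$ is round. For the analysis, let $p$ be round, with $B(z,\rho/A)\subset\bar Z(p)$, and put
$$u(x)=\frac{\bar h(x)-\bar h(z)-p\cdot(x-z)}{\sigma}.$$
The procedure can evaluate $u$ up to an additive constant.

We have $u(z)=0$, $\min u\ge-\rho$, and $\bar Z(p)=\{u\le\min u+\rho\}$. If $z_0$ minimizes $u$, convexity and the diameter bound give $|x-z_0|\le\max\{\rho,\,u(x)-u(z_0)\}$. Hence
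$$|x-z|\le u(x)+3\rho\qquad\text{for all }x. \tag{2}$$

The ratio $t^{-1}\max_{B(z,t)}u$ is continuous in $t$. It is at most $A$ at $t=\rho/A$, and it exceeds $A$ for large $t$ because $1/\sigma\ge A$. Choose $t_0\ge\rho/A$ at which it equals $A$. Then
$$u(x)\le A|x-z|\ \text{ on }B(z,t_0),\qquad u\text{ is }4A\text{-Lipschitz on }B(z,t_0/2). \tag{3}$$
The second statement holds because $|u|\le At_0$ on $B(z,t_0)$.

**Preparation.** Apply Lemma 1 to $[-d-1,d+1]^d$ with $a=1/2$ and $v=cA^{1/2}\sigma^d$. Solve the programs of the resulting vectors to within $\delta$ by (CG), and store the points obtained. This has the stated cost.

We claim that some stored point satisfies
$$u\le A^3t_0. \tag{4}$$
Take $y$ with $|y-z|=t_0$ and $u(y)=At_0$, and let $\xi$ be a subgradient there. Then $|\xi|\ge A$. For $0\le\lambda\le A/(2|\xi|)$, add $\lambda$ times the subgradient inequality at $y$ to $1-\lambda$ times (2). This gives
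$$u(x)\ge\lambda\xi\cdot(x-z)+\tfrac12|x-z|-4At_0 .$$
The vectors $\lambda\xi$ form a segment of length $A/2$. For every $w$ within $1/4$ of this segment,
$$u(x)-w\cdot(x-z)\ge\tfrac14|x-z|-4At_0 .$$
The corresponding vectors $p+\sigma w$ lie in $[-d-1,d+1]^d$ and include an ellipsoid of eccentricity $A$ and volume $cA\sigma^d$. One of them was therefore used in the preparation. Its stored point $x$ satisfies $u(x)-w\cdot(x-z)\le\rho\le At_0$. Thus $|x-z|\le20At_0$, and (4) follows since $|w|\le A$.

**Scales.** The numbers $A^i\rho$ with $i\ge1$ are called *scales*. Put $\eta=A^{-d-2}$. A scale $t\le t_0/8$ is *good* if every affine function $\ell$ that supports $u$ at a point $x$ with $t/2\le|x-z|\le2t$ satisfies $\ell(z)\ge-\eta t$. Otherwise it is *bad*. We claim that there are $O(L^{1/3})$ bad scales.

For a unit vector $e$, put $w_t(e)=u(z+te)/t$. This is nondecreasing in $t$ and lies in $[-A,A]$ for $t\le t_0$. For $t\le t_0/8$, the function $\Delta_t=w_{4t}-w_{t/2}$ is nonnegative and, by (3), is $8A$-Lipschitz. If $\ell$ supports $u$ at $z+se$, with $t/2\le s\le2t$, then
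$$\ell(z)\ge2u(z+se)-u(z+2se)\ge-4t\,\Delta_t(e).$$
At a bad scale we therefore have $\max\Delta_t>\eta/4$, and the mean of $\Delta_t$ over the sphere is at least $c\eta(\eta/A)^{d-1}$. The intervals $[t/2,4t]$ of different scales are disjoint, so these means sum to at most $2A$. The number of bad scales is thus $O((A/\eta)^d)=O(L^{1/3})$.

**One round.** Start from the best stored point, and repeat the following steps. At the beginning of a round, let $x$ be the best point seen so far and put $U=u(x)$. By (4), $U\le A^3t_0$. Also $U=O(1/\sigma)=O(\rho/\delta)$, since $z$ and the stored points lie within $\delta$ of $D$. We analyze a round in which $U\ge A^6\rho$.

*Step 1 (estimate $U$).* To test a number $t$, run (CG) on $B(x,6t)$ with $\lambda=A^{-4}$. The test succeeds if it finds a value at most $U-t$. It must fail when $t\ge2U$.

It must succeed when $t\le U/2$. Indeed, by (3), $u\le U/2$ on $B(z,U/A^3)$. Contracting this ball toward $x$ in the ratio $2t/U$ gives a ball of radius $2t/A^3$ on which $u\le U-t$. By (2), that ball lies in $B(x,6t)$.

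Bisect on the index of $t=2^i\rho$, $0\le i\le CL$, to find $\hat t$ such that the test succeeds at $\hat t$ and fails at $2\hat t$. Then $U/4<\hat t<2U$. This step costs $O((\log L)^2)$ evaluations.

*Step 2 (enter a new scale).* Run (CG) on $B(x,10\hat t)$ with $\lambda=A^{-8}$. This ball contains $B(z,U/A^7)$, so the resulting point $y$ has $u(y)\le U/A^6$. Let $t$ be the largest scale not exceeding $\hat t/A^4$. Then $U/(4A^5)<t<2U/A^4$, and consequently
$$t\le t_0/8,\qquad u(y)\le t/8. \tag{5}$$

*Step 3 (intersect tangent planes).* Repeat the following $\lceil\sqrt L\,\rceil$ times, stopping if $t<A\rho$. For $i=1,\dots,d$ in turn, choose a unit vector $e_i$ orthogonal to $v_1,\dots,v_{i-1}$. Evaluate at $y\pm te_i$, obtaining supporting affine functions $\ell_i^\pm$, and put $v_i=\nabla\ell_i^+-\nabla\ell_i^-$. Solve the $d$ equations $\ell_i^+(y')=\ell_i^-(y')$, evaluate at $y'$, and replace $(y,t)$ by $(y',t/A)$.

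We show that one repetition at a good scale preserves (5). By (2) and (5), $|y-z|\le t/4$. The points $y\pm te_i$ are thus at distance between $3t/4$ and $5t/4$ from $z$, and (2) shows that $u\ge5t/8$ there. The subgradient inequalities give $v_i\cdot e_i\ge1$, and (3) gives $|v_i|\le8A$.

Each $v_i$ is therefore at distance at least $1$ from the span of its predecessors. The matrix with rows $v_i$ has determinant at least $1$ in absolute value, and its inverse has norm $O(A^{d-1})$. Since $t$ is good, $\ell_i^\pm(z)\in[-\eta t,0]$, so $|v_i\cdot(y'-z)|\le\eta t$ for every $i$. Hence $|y'-z|=O(A^{-3}t)$, and (3) gives $u(y')\le t/(8A)$, as required.

**Number of rounds.** Say that a scale $t$ has been *passed* once the best value is at most $t/8$. The scales used in a round are smaller than $U$, so they had not been passed before it. Step 2 passes the first of them, and each repetition at a good scale passes the next. Consequently, a round passes at least $\sqrt L$ new scales, or passes a new bad scale, or ends with best value less than $A^6\rho$.

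There are $O(L/\log A)=O(\Lambda)$ scales below the initial value of $U$. The best value is therefore less than $A^6\rho$ after
$$O\big(\Lambda/\sqrt L+L^{1/3}\big)=O\big(\Lambda/\sqrt L\big)$$
rounds, and we prescribe this many. Each round costs $O(\sqrt L)$ evaluations, for a total of $O(\Lambda)$.

Finally, run (CG) with $\lambda=A^{-8}$ on the ball of radius $A^7\rho$ about the best point. By (2), this ball contains $B(z,\rho/A)\subset\bar Z(p)$. The point returned therefore lies in $\bar Z(p)$. This proves Lemma 4. ∎

## References

1. S. E. Jacobsen and M. Torabi, A global minimization algorithm for a class of one-dimensional functions, *J. Math. Anal. Appl.* **62** (1978), 310–324.
2. B. O. Shubert, A sequential method seeking the global maximum of a function, *SIAM J. Numer. Anal.* **9** (1972), 379–388.
3. R. P. Brent, "Algorithms for Minimization without Derivatives," Prentice-Hall, Englewood Cliffs, N.J., 1973.
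4. R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974), 227–236.
5. F. M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319.
6. S. Arya, G. D. da Fonseca, and D. M. Mount, Optimal area-sensitive bounds for polytope approximation, arXiv:2306.15648.
7. S. Har-Peled and M. Jones, A note on stabbing convex bodies with points, lines, and flats, arXiv:2007.09874.
8. A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
9. C. Daskalakis, I. Diakonikolas, and M. Yannakakis, How good is the Chord algorithm?, arXiv:1309.7084.
10. V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611.
11. P. Shmerkin and V. Suomala, Sets which are not tube null and intersection properties of random measures, arXiv:1204.5883.
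12. D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.
13. F. John, Extremum problems with inequalities as subsidiary conditions, in "Studies and Essays Presented to R. Courant," pp. 187–204, Interscience, New York, 1948.
14. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* **10** (1960), 1257–1261.
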